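# The exact error of a nonparametric sequential procedure for estimating the pure premium

Claude

*Autonomous unpublished manuscript*

**Abstract** Hu and Hong estimate the pure premium by sampling claims until the estimated variance of the sample mean falls to a level $b$. They prove that the resulting estimator has variance $b+o(b)$ when the claims have more than four moments. We study the same procedure for iid, nonnegative, nondegenerate claims with a finite mean, with a pilot sample size that grows faster than $\log(1/b)$ and more slowly than $1/b$. The mean squared error is $b+o(b)$ if and only if the claims distribution is in the domain of attraction of the normal law. It is $b+O(b^2)$ if and only if the third moment is finite. Throughout that domain we expand the variance around $b$, with a relative error at most of the order of the square of a truncated Lyapunov ratio. This gives a second-order formula under three moments, and the exact leading error for regularly varying tails of index $2\le\alpha<3$.

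**Keywords** Heavy tails · Nonlife insurance · Point estimation · Randomly stopped averages · Second-order expansions · Sequential methods

## 1 Introduction

An actuary who quotes a pure premium needs to know how accurate it is. Since the variance of the claims is unknown, the number of claims needed for a given accuracy has to be learned from the data. Hu and Hong [11] do this with a stopping rule of Chow–Robbins type [5]. Their Theorem 3.4 states that the stopped sample mean has variance $b+o(b)$, where $b$ is the target level, if the claims have a finite moment of order $4+\epsilon$. Many severity models have fewer moments. It is therefore natural to ask for which distributions the procedure meets its target, and by how much it misses.

The closest earlier work mostly concerns related rules. For minimum risk estimation, Chow and Yu [6] prove first-order efficiency under slightly more than two moments, Chow and Martinsek [4] prove bounded regret, and Martinsek [15] obtains a second-order expansion. Aras and Woodroofe [1] give a general second-order theory of randomly stopped averages, which de la Peña and Lai [8] extend to $U$-statistics. For rules based on the sample variance, the distribution-free second-order risk expansions known to us assume at least six moments. For infinite variance, Mason [16] studies Chow–Robbins confidence intervals in the domain of attraction of the normal law, and Blanchet, Glynn and Yang [3] obtain limit laws at termination in stable domains of attraction. Limit laws do not by themselves control the variance of the stopped mean.

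In this paper, we keep the procedure of [11] unchanged. Under the standing assumptions of Sect. 2.1, we find necessary and sufficient conditions for both first- and second-order accuracy of its mean squared error. In the domain of attraction of the normal law we also give an explicit expansion of its variance. Three moments suffice for second-order accuracy, although the sample variance that drives the rule may then have infinite variance.

Section 2 recalls the procedure and introduces the relevant scales. Section 3 states the results, Sect. 4 applies them to standard claims distributions, and Sect. 5 concludes. All proofs are in the Appendix.

## 2 Background

### 2.1 The sequential procedure

Throughout, the claims $X,X_1,X_2,\dots$ are iid, nonnegative and nondegenerate, with finite mean $\mu$ and variance $\sigma^2\le+\infty$. Put $Y=X-\mu$ and $Y_i=X_i-\mu$. The procedure stops at
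$$N=\inf\{n\ge m: n\ge S_n^2/b\},\qquad S_n^2=\frac1n\sum_{i=1}^n(X_i-\bar X_n)^2,$$
and reports $\bar X_N$. The Marcinkiewicz strong law gives $S_n^2/n\to0$, so $N<+\infty$ with probability one. We write $\mathsf{MSE}=\mathsf E(\bar X_N-\mu)^2$.

We always assume that the pilot sample size $m=m(b)\ge2$ satisfies
$$m/\log(1/b)\to+\infty\quad\text{and}\quad bm\to0\qquad\text{as }b\to0.\tag{1}$$
The logarithmic lower bound is the one used in [6]. It is weaker than the condition $m\ge\delta b^{-1/2}$ of [11]. Limits are taken as $b\to0$, and implied constants may depend on the claims distribution and on $m(\cdot)$.

### 2.2 What replaces the optimal fixed sample size?

Define
$$\ell(y)=\mathsf E\min(Y^2,y^2),\qquad G(y)=\mathsf E\big[|Y|\min(Y^2,y^2)\big].$$
The claims distribution is in the domain of attraction of the normal law exactly when $\ell$ is slowly varying at infinity [2, 9]. We then write $X\in\mathrm{DAN}$. This covers every distribution with finite variance and some with infinite variance.

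For $X\in\mathrm{DAN}$ and small $b$, let $t$ be the largest solution of $\ell(t)=t\sqrt b$, and put
$$\nu=\frac{\ell(t)}b=\frac{t^2}{\ell(t)},\qquad \eta=\frac{G(t)}{t\,\ell(t)}.$$
The number $\nu$ plays the role of the optimal fixed sample size, and $\nu\sim\sigma^2/b$ when $\sigma^2<+\infty$. A claim of size $t$ is large enough to delay stopping appreciably. The number $\eta$ is a truncated Lyapunov ratio. The Appendix shows that $\eta\to0$ and $1/\nu\le\eta^2$.

## 3 The error of the sequential estimator

### 3.1 The leading terms

For $w\ge0$, let $u(w)=(1+\sqrt{1+4w})/2$, so that $u^2-u=w$. Informally, a claim of size $xt$ moves the stopping time from $\nu$ to $u(x^2)\nu$. Define
$$\phi(x)=x\Big\{1-\frac1{u(x^2)}\Big\},\qquad 
K(x,y)=xy\Big\{\frac{u(x^2)+u(y^2)-1}{u(x^2+y^2)^2}-\frac1{u(x^2)u(y^2)}\Big\},$$
and
$$B=\nu\,\mathsf E\phi(Y/t),\qquad \Gamma=\nu^2\,\mathsf EK(Y_1/t,Y_2/t).$$
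We shall see that $|B|\le\eta$, that $|\Gamma|\le5\eta^2$, and that $K>0$ on $(0,\infty)^2$. Expressing the error through such functionals follows the spirit of Hall's leading-term approach to the central limit theorem [10].

### 3.2 Properties

The first theorem weakens the hypotheses of Theorem 3.4 of [11] and sharpens its conclusion.

**Theorem 3.1** *Assume (1) and $X\in\mathrm{DAN}$. Then $\mathsf E(N)\sim\nu$ and*
$$\begin{aligned}
\mathsf E(\bar X_N)-\mu&=-\sqrt b\,\{B+O(\eta^2)\},\\
\mathsf V(\bar X_N)&=b\,\{1+\Gamma+O(\nu^{-1}+\eta^3)\},\\
\mathsf{MSE}&=b\,\{1+\Gamma+B^2+O(\nu^{-1}+\eta^3)\}.
\end{aligned}$$
*In particular, $\mathsf V(\bar X_N)$ and $\mathsf{MSE}$ are both $b+O(b\eta^2)=b+o(b)$. If $\mathsf EX^p<+\infty$ for some $2\le p<3$, both are $b+o(b^{p-1})$.*

**Proof** See the Appendix. □

For the mean squared error, the assumption $X\in\mathrm{DAN}$ cannot be weakened.

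**Theorem 3.2** *Assume (1). If $X\notin\mathrm{DAN}$, then $\limsup\mathsf{MSE}/b>1$. Hence $\mathsf{MSE}=b+o(b)$ if and only if $X\in\mathrm{DAN}$. If $\mathbb P(X>y)$ is regularly varying with index $-\alpha$, where $1<\alpha<2$, then also $\limsup\mathsf V(\bar X_N)/b>1$.*

**Proof** See the Appendix. □

When $\mathsf EX^3<+\infty$, let $\gamma=\mathsf EY^3/\sigma^3$. Let $H\in(0,2]$ be the first strict ascending ladder height of the random walk with steps $2-Y_i^2/\sigma^2$, and put $\rho=\mathsf EH^2/(2\mathsf EH)\in(0,1]$.

**Theorem 3.3** *Assume (1).*

*(a) If $\mathsf EX^3<+\infty$, there are numbers $\rho_b\in[-1,3]$ such that*
$$\begin{aligned}
\mathsf V(\bar X_N)&=b+(5+5\gamma^2-\rho_b)\,b^2/\sigma^2+o(b^2),\\
\mathsf{MSE}&=b+(5+6\gamma^2-\rho_b)\,b^2/\sigma^2+o(b^2).
\end{aligned}$$
*If $2-Y^2/\sigma^2$ is nonarithmetic, then $\rho_b\to\rho$.*

*(b) If $X\in\mathrm{DAN}$ and $\mathsf EX^3=+\infty$, then $\mathsf{MSE}-b$ is eventually positive and of exact order $b\eta^2$. Moreover, $(\mathsf{MSE}-b)/b^2\to+\infty$ and $\limsup\{\mathsf V(\bar X_N)-b\}/b^2=+\infty$.*

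*Consequently, by Theorem 3.2, $\mathsf{MSE}=b+O(b^2)$ if and only if $\mathsf EX^3<+\infty$.*

**Proof** See the Appendix. □

The form of the constant in (a) is classical. The combination $5+6\gamma^2-\rho$ appears, under six moments, in the analysis of fixed-width intervals by Mukhopadhyay and Datta [17]; see [18, Sect. 3.1.2]. What is new here is the moment condition and its necessity. With fewer than three moments the error takes a different form.

**Theorem 3.4** *Assume (1), and let $\mathbb P(X>y)$ be regularly varying with index $-\alpha$, where $2\le\alpha<3$. Then*
$$\mathsf V(\bar X_N)-b\sim C_\alpha\,b\,\{\nu\,\mathbb P(X>t)\}^2,\qquad 
C_\alpha=\alpha^2\int_0^\infty\!\!\int_0^\infty\frac{K(x,y)}{(xy)^{\alpha+1}}\,dx\,dy\in(0,\infty).$$

**Proof** See the Appendix. □

### 3.3 Choice of the working level

Suppose that $\mathsf EX^p<+\infty$ for some unknown $p>2$. By Theorem 3.1, running the procedure at level $b\{1-1/\log(1/b)\}$ gives $\mathsf{MSE}<b$ for all small $b$, while $\mathsf E(N)\sim\sigma^2/b$. If $\mathsf EX^3<+\infty$, Theorem 3.3 shows that the level $b-cb^2$ suffices whenever $c\sigma^2>6+6\gamma^2$. In both cases, how small $b$ must be depends on the claims distribution.

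## 4 Examples

### 4.1 Distributions with a finite third moment

Table 1 applies Theorem 3.3 to the three distributions simulated in [11]. The last column is the second-order term as a proportion of $b$, at $b=0.1$. It is an asymptotic approximation and not a finite-sample bound.

**Table 1** Second-order term in the variance

| Distribution | $\sigma^2$ | $\gamma^2$ | $5+5\gamma^2$ | Relative excess |
|---|---|---|---|---|
| Gamma, shape 3, scale 3 | 27 | 4/3 | 11.7 | about 4% |
| Type-II Pareto, shape 7, scale 30 | 35 | 80/7 | 62.1 | about 18% |
| Folded-$t$, 8 degrees of freedom, scale 5 | 13.8 | 2.70 | 18.5 | about 13% |

The plug-in estimate $S_N^2/N$ cannot reveal this excess, because the stopping rule forces it to be at most $b$.

### 4.2 Pareto claims

Let $\mathbb P(X>y)=\{\beta/(y+\beta)\}^\alpha$ with $\alpha>1$. The theorems give five regimes.

- If $\alpha>3$, then $\mathsf V(\bar X_N)-b\sim(5+5\gamma^2-\rho)b^2/\sigma^2$.
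- If $\alpha=3$, then $\mathsf V(\bar X_N)-b=O(b^2\log^2(1/b))$.
- If $2<\alpha<3$, then $\mathsf V(\bar X_N)-b\sim C_\alpha\beta^{2\alpha}\sigma^{4-4\alpha}b^{\alpha-1}$.
- If $\alpha=2$, then $\mathsf V(\bar X_N)-b\sim C_2\,b/\log^2(1/b)$ and $\mathsf E(N)\sim\beta^2b^{-1}\log(1/b)$.
- If $1<\alpha<2$, then $\limsup\mathsf V(\bar X_N)/b>1$.

## 5 Concluding remarks

For nonnegative claims and pilot sizes satisfying (1), the mean squared error of the procedure has two sharp thresholds. First-order accuracy is equivalent to attraction to the normal law, and second-order accuracy is equivalent to a finite third moment. These statements concern a fixed claims distribution and are not uniform over all distributions. Outside the domain of attraction of the normal law, our general converse concerns the mean squared error. We have not determined whether it always holds for the variance alone.

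## Appendix

### Preliminaries

Except in the proof of Theorem 3.2, we assume $X\in\mathrm{DAN}$. The letters $C,c$ denote positive constants, and $b$ is small. A family $\Lambda$ of nonnegative random variables indexed by $b$ is *tame* if $\limsup\mathsf E\Lambda^p<+\infty$ for every $p>0$. Sums and products of tame families are tame. The letter $\Lambda$ denotes a tame family that may change from line to line.

*The kernel.* Write $u_1=u(x^2)$, $u_2=u(y^2)$, $u_{12}=u(x^2+y^2)$ and $U=u_1+u_2-1$. From $u^2-u=w$ we get
$$(U-u_{12})(U+u_{12}-1)=2(u_1-1)(u_2-1)=2(u_1u_2-U).$$
Therefore
$$K(x,y)=\omega(x,y)\phi(x)\phi(y),\qquad 
\omega=\frac1U\Big\{1+\frac{2u_1u_2(U+u_{12})}{u_{12}^2(U+u_{12}-1)}\Big\}\in\Big[\frac1U,\frac5U\Big],\tag{2}$$
and $\omega(0,0)=5$. Also $\phi(x)=x^3/u(x^2)^2$ and $\max(1,w)\le u(w)^2\le3\max(1,w)$, so
$$\tfrac13|x|\min(x^2,1)\le|\phi(x)|\le|x|\min(x^2,1).\tag{3}$$
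The bounds on $B$ and $\Gamma$ in Sect. 3.1 follow.

Keep the formula for $u$ on $[-1/5,\infty)$, and extend $u$ to a smooth positive function on $\mathbb R$ that is constant on $(-\infty,-1]$. Put $h=u^{-2}$ and $\lambda(w)=\{1+\max(w,0)\}^{1/2}$. Then $c\lambda\le u\le C\lambda$ and $h'(0)=-2$, and $u(s^2-s)=s$ for $s\ge3/4$.

*The scales.* Slow variation gives $\frac34y^2\mathbb P(|Y|>y)\le\ell(y)-\ell(y/2)=o(\ell(y))$. By Karamata's theorem [2],
$$G(t)=3\int_0^ty^2\,\mathbb P(|Y|>y)\,dy+t^2\int_t^\infty\mathbb P(|Y|>y)\,dy=o(t\ell(t)).$$
Since $t\to\infty$, this shows $\eta\to0$. Moreover, $y\ell'(y)=2y^2\mathbb P(|Y|>y)=o(\ell(y))$ almost everywhere, so $\ell(y)/y$ is eventually strictly decreasing. Thus every large $t$ corresponds to some $b$. From $c\le\ell(t)\le\sqrt t$ we get $c/b\le\nu\le b^{-3/2}$. By (1),
$$m/\nu\to0,\qquad \nu^pe^{-cm}\to0\quad\text{for all }p,c>0.\tag{4}$$

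*Rescaling.* Put $x=Y/t$, $x_i=Y_i/t$ and
$$s_k=\frac k\nu,\quad z_k=\sum_{i\le k}x_i,\quad q_k=\sum_{i\le k}x_i^2,\quad d_k=q_k-\frac{z_k^2}k,\quad w_k=q_k-s_k,\quad v_k=1+s_k+\sqrt{q_k}.$$
The sequence $d_k=kS_k^2/t^2$ is nondecreasing, and
$$N=\inf\{k\ge m:d_k\le s_k^2\},\qquad (\bar X_N-\mu)/\sqrt b=z_N/s_N.$$
We have $\mathsf Ex=0$, $\nu\mathsf E\min(x^2,1)=1$ and $\nu\mathsf E[|x|\min(x^2,1)]=\eta$. Lyapunov's inequality gives $1/\nu\le(\eta/\nu)^{2/3}$, that is, $1/\nu\le\eta^2$. Since $s_{k-1}^2<q_{k-1}$ for $m<k\le N$,
$$s_k\le m/\nu+\sqrt{q_k}\qquad(k\le N).\tag{5}$$

**Lemma A.1** *We have $\limsup\mathsf Es_N\le1$ and $\mathsf Ev_N=O(1)$, and $1/s_N$ is tame.*

**Proof** Let $A_k=\sum_{i\le k}\min(x_i^2,1)$. Then $\sqrt{q_k}\le\sqrt{A_k}+\sum_{i\le k}|x_i|\mathbb I(|x_i|>1)$. With $a_n=\mathsf Es_{N\wedge n}$, Wald's identity and Jensen's inequality give $\mathsf E\sqrt{q_{N\wedge n}}\le\sqrt{a_n}+\eta a_n$. By (5), $a_n\le m/\nu+\sqrt{a_n}+\eta a_n$. Letting $n\to\infty$ proves the first two claims.

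Let $D=(X_1-X_2)^2/2$. Restricting to the event that $Y_1$ and $Y_2$ have opposite signs shows that $\mathsf E\min(D,r^2)\ge c\,\ell(r)$ for all $r>0$. Also, $kS_k^2$ dominates a sum of $\lfloor k/2\rfloor$ independent copies of $D$. For $m\le k\le\nu/2$ and $r=2ts_k\le t$, it follows that
$$\mathbb P(k\le N<2k)\le\mathbb P(kS_k^2\le r^2)\le e\,(\mathsf Ee^{-D/r^2})^{\lfloor k/2\rfloor}\le\exp\{1-ck\ell(r)/r^2\}.$$
If $r\le1$, then $\ell(r)/r^2\ge\ell(1)$. If $r>1$, Potter's bound [2] gives, with $\epsilon=1/2$,
$$\ell(r)\ge c\,(r/t)^{1-\epsilon}\ell(t)\qquad(1\le r\le t),\tag{6}$$
so $k\ell(r)/r^2\ge cs_k^{-\epsilon}$. Summing over $k=2^jm\le\nu/2$ and using (4),
$$\mathsf Es_N^{-p}\le2^p+e\sum_k s_k^{-p}\{e^{-ck}+\exp(-cs_k^{-\epsilon})\}=O(1).\qquad\square$$

The next proof uses the exponential supermartingale method for self-normalized sums; see de la Peña, Klass and Lai [7].

**Lemma A.2** *Simultaneously for $0\le k\le N$,*
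$$\lambda(w_k)\le v_k\le C\lambda(w_k),\qquad |z_k|\le\Lambda v_k,\qquad \log v_N\le\Lambda,\qquad v_N\le\Lambda s_N.$$
*Moreover, $\mathbb P(s_N\le\theta)=O(\eta^p)$ for all $\theta<1$ and $p>0$.*

**Proof** By (5), $w_k\ge q_k-\sqrt{q_k}-1\ge(q_k-3)/2$. Together with (5) and $w_k\le q_k$, this proves the first claim. The third follows from $\mathsf Ev_N=O(1)$.

For all real $y$, $e^{y-y^2/2}\le1+y+C\min(y^2,|y|)$. Since $\nu\mathsf E\min(x^2,|x|)\le1+\eta$, the process
$$\mathcal Z_k(a)=\exp(az_k-a^2q_k/2-C|a|s_k)$$
is a supermartingale for $|a|\le1$, after enlarging $C$. Let $\Xi=\sup(j+1)^{-2}\mathcal Z_k(\pm2^{-j})$, the supremum being over $j,k\ge0$ and both signs. The maximal inequality and a union bound give $\mathbb P(\Xi>y)\le C/y$, so $\log\Xi$ is tame. Choosing $j$ with $2^j\le v_k<2^{j+1}$ yields $|z_k|\le Cv_k(1+\log\Xi+\log v_N)$. This is the second claim.

Let $M_k$ be a median of $Y_1,\dots,Y_k$. Then $\mathbb P(|M_k|>y)\le(4\mathsf E|Y|/y)^{k/2}$. As $m\to\infty$, the variable $M=\sup_{k\ge m}|M_k|$ is tame. A mean and a median differ by at most the standard deviation. Hence
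$$q_N\le3d_N+2NM^2/t^2\le3s_N^2+2s_NM^2/\ell(t).$$
Since $1/s_N$ is tame, the fourth claim follows.

Finally, $\exp\{y(s_k-A_k)-y^2\eta s_k/2\}$ is a supermartingale for $y>0$, because $e^{-a}\le1-a+a^2/2$ for $a\ge0$. Taking $y=\eta^{-1/2}$ shows that $\max_{k\le\nu}(s_k-A_k)\le\sqrt\eta\,\Lambda$. On $\{s_N\le\theta\}$,
$$1-\theta\le\frac{s_N-d_N}{s_N}\le\frac{s_N-A_N}{s_N}+\frac{z_N^2}{\nu s_N^2}\le\sqrt\eta\,\Lambda.$$
Markov's inequality completes the proof. □

The two lemmas imply that $s_N\to1$ in $L^1$. Define
$$\mathcal E=\{s_N>3/4\},\qquad R_k=\nu(s_k^2-d_k),\qquad \zeta=z_N^2/s_N-R_N.$$
Then
$$q_N=s_N^2+\zeta/\nu,\qquad w_N=s_N^2-s_N+\zeta/\nu.\tag{7}$$
On $\mathcal E$ we have $N>m$, so $d_N\ge d_{N-1}>s_{N-1}^2$. Hence $0\le R_N<2s_N$ and $|\zeta|\le\Lambda s_N$ there. Also $\lambda\ge cs_N$ on the interval between $s_N^2-s_N$ and $w_N$. Since $|u'|\le C/\lambda$, the mean value theorem gives $|u(w_N)-s_N|\le\Lambda/\nu$ on $\mathcal E$. Off $\mathcal E$ we have $u(w_N)+s_N\le\Lambda$, and $\eta^{-p}\mathbb I(\mathcal E^c)$ is tame for every $p$. Therefore
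$$|u(w_N)-s_N|\le\Lambda\eta^2.\tag{8}$$

### Proof of Theorem 3.1

We use (8) to replace $s_N$ by a smooth function of $w_N$. We then apply Dynkin's formula repeatedly, as in the perturbed test function method.

*Step 1: three operators.* For an integer $d$, let $\mathcal C_d$ consist of the families, indexed by $b$, of functions $f(s,w)=\sum_{i=0}^ns^ig_i(w)$ with smooth coefficients such that
$$|g_i^{(j)}(w)|\le C_j\lambda(w)^{d-i-2j}\qquad(w\in\mathbb R,\ j\ge0).$$
Here $n$ and the $C_j$ do not depend on $b$. Thus $u^d\in\mathcal C_d$, and $f\in\mathcal C_d$ is $O(\lambda(w)^d)$ on $0\le s\le C\lambda(w)$. Define
$$\begin{aligned}
\mathcal Lf(s,w)&=\nu\,\mathsf E\big[f(s+\nu^{-1},w+x^2-\nu^{-1})-f(s,w)\big]-\partial_sf(s,w),\\
\mathcal Mf(s,w)&=\nu\,\mathsf E\big[x\,f(s+\nu^{-1},w+x^2-\nu^{-1})\big],\\
\mathcal Jf(s,w)&=\int_s^{u(w)}f(r,w)\,dr.
\end{aligned}$$
We claim that for $f\in\mathcal C_d$ with $d\le0$,
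$$\mathcal Lf\in\eta\,\mathcal C_{d-1},\qquad \mathcal Mf\in\eta\,\mathcal C_d,\qquad \mathcal Jf\in\mathcal C_{d+1}.\tag{9}$$

The last assertion follows from $\mathcal Jf=\sum_i(u^{i+1}-s^{i+1})g_i/(i+1)$. For the others, the shift in $s$ preserves each class, and
$$\nu\{f(s+\nu^{-1},w)-f(s,w)\}-\partial_sf\in\nu^{-1}\mathcal C_{d-2}.$$
Differentiation in $w$ commutes with $\mathcal L$ and $\mathcal M$. It therefore suffices to bound $|\mathcal Lg|$ and $|\mathcal Mg|$ when $g\in\mathcal C_d$, $d\le0$, depends on $w$ alone.

A shift of $w$ by at most one changes $\lambda=\lambda(w)$ by a bounded factor. For $y\ge0$,
$$|g(w+y)-g(w)|\le C\lambda^d\min(1,y/\lambda^2).$$
Since $\mathsf Ex=0$, this gives $|\mathcal Mg|\le C\eta\lambda^d$. In $\mathcal Lg$, replacing $x^2$ by $\min(x^2,1)$ costs at most
$$C\lambda^d\,\nu\,\mathsf E[\min(1,x^2/\lambda^2);|x|>1]\le C\eta\lambda^{d-1}.$$
The new increment $\min(x^2,1)-\nu^{-1}$ has mean zero and variance at most $\eta/\nu$. Taylor's theorem bounds what remains by $C\eta\lambda^{d-4}$. This proves (9).

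*Step 2: Dynkin's formula.* Put $P_{0,k}=1$, $P_{1,k}=z_k$ and $P_{2,k}=z_k^2-q_k$. For $j=0,1,2$,
$$P_{j,k+1}=P_{j,k}+jP_{j-1,k}\,x_{k+1},$$
where a term with factor $j=0$ is absent. For $g\in\mathcal C_{-j-1}$, define
$$I_j(g)=\mathsf E\Big[\frac1\nu\sum_{k=0}^{N-1}P_{j,k}\,g(s_k,w_k)\Big].$$
By Lemma A.2, $|P_{j,k}\,g(s_k,w_k)|\le\Lambda/v_k$. Also $\nu^{-1}\sum_{k<N}v_k^{-1}\le1+\log v_N$. Hence $I_j(g)=O(1)$.

For $f\in\mathcal C_{-j}$, summing conditional expectations of increments gives
$$\mathsf E[P_{j,N}f(s_N,w_N)]=P_{j,0}f(0,0)+I_j(\partial_sf+\mathcal Lf)+jI_{j-1}(\mathcal Mf).\tag{10}$$
Indeed, the identity holds with $N\wedge n$ in place of $N$. Dominated convergence applies by the preceding bounds and because $|P_{j,k}f(s_k,w_k)|\le\Lambda$ for $k\le N$.

*Step 3: iteration.* Take $f=\mathcal Jg$ in (10), so that $\partial_sf=-g$. By (8), the left side is $O(\eta^2)$. Thus, for every $g\in\mathcal C_{-j-1}$,
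$$I_j(g)=P_{j,0}\,\mathcal Jg(0,0)+I_j(\mathcal{LJ}g)+jI_{j-1}(\mathcal{MJ}g)+O(\eta^2).\tag{11}$$
By (9) and the bound $I_j=O(1)$, we obtain, for all $g$ in the respective classes,
$$I_0(g)=\mathcal Jg(0,0)+O(\eta),\qquad I_1(g)=O(\eta),\qquad I_2(g)=O(\eta).$$
Apply these estimates to $\eta^{-1}\mathcal{LJ}g$ and $\eta^{-1}\mathcal{MJ}g$ in (11). This gives
$$I_1(g)=\mathcal{JMJ}g(0,0)+O(\eta^2),\qquad I_2(g)=O(\eta^2).$$
Now (10), with $(j,f)=(1,1/u)$ and $(j,f)=(2,h)$, yields
$$\begin{aligned}
\mathsf E[z_N/u(w_N)]&=\mathcal{JM}(1/u)(0,0)+O(\eta^2),\\
\mathsf E[P_{2,N}h(w_N)]&=2\mathcal{JMJM}h(0,0)+O(\eta^3).
\end{aligned}$$

Let $\mathcal M_0f(s,w)=\nu\mathsf E[x\{f(s,w+x^2)-f(s,w)\}]$. It also satisfies (9), and $\mathcal Mf(s,w)=\mathcal M_0f(s+\nu^{-1},w-\nu^{-1})$. Hence $\mathcal Mf-\mathcal M_0f\in\eta\nu^{-1}\mathcal C_d$, and we may replace $\mathcal M$ by $\mathcal M_0$ above. Directly, $\mathcal{JM}_0(1/u)(0,0)=-B$.

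Next, $\mathcal{JM}_0h(s,w)=\{u(w)-s\}\mathcal M_0h(w)$. With $u_1,u_2,u_{12}$ evaluated at $(x_1,x_2)$, we get
$$2\mathcal{JM}_0\mathcal{JM}_0h(0,0)=\nu^2\mathsf E\Big[x_1x_2\big\{(2u_1-1)(u_{12}^{-2}-u_1^{-2})-u_2^{-2}+1\big\}\Big].$$
Symmetrizing turns the braces into $(u_1+u_2-1)u_{12}^{-2}-u_1^{-1}-u_2^{-1}+1$. The expression therefore equals $\Gamma+B^2$.

*Step 4: return to the estimator.* By (8) and Lemma A.2, $|z_N/s_N-z_N/u(w_N)|\le\Lambda\eta^2$. This proves the bias formula.

On $\mathcal E$ we have $s_N^{-2}=h(s_N^2-s_N)$. By (7), for some $\bar w$ between $s_N^2-s_N$ and $w_N$,
$$\frac{z_N^2}{s_N^2}=\frac{q_N+P_{2,N}}{s_N^2}=1+P_{2,N}h(w_N)+\frac\Theta\nu,\qquad 
\Theta=\zeta\{s_N^{-2}-P_{2,N}h'(\bar w)\}.\tag{12}$$
Set $\Theta=0$ off $\mathcal E$. Since $|h'(\bar w)|\le Cs_N^{-4}$, the family $|\Theta|$ is tame. The families $z_N^2/s_N^2$ and $|P_{2,N}|h(w_N)$ are also tame, so $\mathcal E^c$ contributes $O(\eta^3)$. Hence
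$$\mathsf{MSE}/b=1+\Gamma+B^2+\nu^{-1}\mathsf E\Theta+O(\eta^3).\tag{13}$$
The squared bias is $b\{B^2+O(\eta^3)\}$, so
$$\mathsf V(\bar X_N)/b=1+\Gamma+\nu^{-1}\mathsf E\Theta+O(\eta^3).\tag{14}$$
We have already shown that $\mathsf Es_N\to1$.

Finally, suppose $\mathsf EX^p<+\infty$ with $2\le p<3$. Dominated convergence gives $G(t)=o(t^{3-p})$, and $t\sim\sigma^2/\sqrt b$. Thus $\eta^2=o(b^{p-2})$. □

### Proof of Theorem 3.2

Suppose $X\notin\mathrm{DAN}$, so that $\sigma^2=+\infty$. Put $\psi(y)=\int_y^\infty\ell(r)r^{-2}dr$. Fubini's theorem gives
$$\mathsf E\min(Y^2/y,|Y|)\le\psi(y)\le2\,\mathsf E\min(Y^2/y,|Y|).$$
The continuous function $\kappa(y)=\ell(y)/\{y\psi(y)\}=-y\psi'(y)/\psi(y)$ takes values in $(0,1]$, and
$$\kappa\ge\epsilon\text{ on }[r,y]\quad\Longrightarrow\quad\psi(r)\ge(y/r)^\epsilon\psi(y).\tag{15}$$

*Case 1: $\inf_{y\ge1}\kappa(y)=0$.* Choose a sequence $t\to\infty$ along which $\epsilon:=\kappa(t)=\min_{[1,t]}\kappa\to0$. Put $b=\epsilon\psi(t)^2$ and $n=\lfloor t/\sqrt b\rfloor$. Then $b\to0$ and $bn\sim\ell(t)/\sqrt\epsilon\to\infty$, so eventually $n\ge m$. Hence
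$$\mathbb P(N>n)\le\mathbb P\Big(\sum_{i\le n}\min(Y_i^2,t^2)\ge bn^2\Big)\le\frac{\ell(t)}{bn}\to0.$$
Also $\mathbb P(N\le1/b)\to0$, because $m\to\infty$ and $S_k^2\to\infty$ almost surely.

Cover $(1/b,n]$ by the intervals $(r/\sqrt b,\,2r/\sqrt b]$, where $r=2^{-j}t\ge b^{-1/2}/2$ and $j\ge1$. For these $r$ we have $Y/r\ge-1/2$. For $y\ge-1/2$,
$$e^{y-y^2}\le1+y-c\min(y^2,|y|).$$
Thus, with a smaller $c$, the process $\exp\{\sum_{i\le k}(Y_i/r-Y_i^2/r^2)+ck\psi(r)/r\}$ is a supermartingale.

Fix $L>0$. If $N$ lies in the $j$th interval and $|\bar X_N-\mu|\le L\sqrt b$, then, for small $b$,
$$\sum_{i\le N}Y_i\ge-2Lr,\qquad \sum_{i\le N}Y_i^2\le bN^2+bNL^2\le5r^2,\qquad \frac{N\psi(r)}r\ge\frac{2^{j\epsilon}}{\sqrt\epsilon}.$$
The last inequality uses (15). By the maximal inequality,
$$\mathbb P(|\bar X_N-\mu|\le L\sqrt b)\le o(1)+e^{2L+5}\sum_{j\ge1}e^{-c2^{j\epsilon}/\sqrt\epsilon}.$$
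The sum is $O(\epsilon^{-1/2}e^{-c/\sqrt\epsilon})$, since $2^{j\epsilon}\ge1+j\epsilon\log2$. Hence $\mathsf{MSE}/b\to\infty$ along the sequence.

*Case 2: $\kappa\ge\epsilon>0$ on $[1,\infty)$.* This includes regularly varying tails with $1<\alpha<2$, for which $\kappa\to\alpha-1$ by Karamata's theorem. We show that $\limsup\mathsf V(\bar X_N)/b>1$. The passage to a limiting first-passage time is similar to the one used for stable limits in [3].

*The limit process.* Since $\ell$ is not slowly varying, there is a sequence $t\to\infty$ with $t^2\mathbb P(|Y|>t)\ge c\,\ell(t)$. Put $b=\ell(t)^2/t^2$ and $\nu=\ell(t)/b$, and rescale as in the Preliminaries. By (15), inequality (6) holds and $\sqrt b\le\psi(1)t^{-\epsilon}$. Thus (4) holds, and the proof of Lemma A.1 shows that $1/s_N$ is tame. For $L\ge1$,
$$\nu\,\mathsf E[|x|;|x|>L]\le\frac{\psi(Lt)}{\epsilon\,\psi(t)}\le\frac{L^{-\epsilon}}\epsilon.$$
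Also $x\ge-\mu/t$. Along a subsequence, the probability measures $\nu\min(y^2,1)\mathbb P(x\in dy)$ therefore converge weakly to $a\delta_0+\min(y^2,1)\Pi(dy)$. Here $\Pi$ is a measure on $(0,\infty)$ with $\Pi[1,\infty)\ge c$ and $\int_1^\infty y\,\Pi(dy)<\infty$.

The functional limit theorem for row-wise iid triangular arrays [12, Chs. 15–16] now gives
$$(z_{\lfloor\nu s\rfloor},q_{\lfloor\nu s\rfloor})_{s\ge0}\Rightarrow(Z_s,Q_s)_{s\ge0}$$
in the Skorokhod $J_1$ topology. Here $Z$ is a centered Lévy process with Brownian part $\sqrt a\,W$ and Lévy measure $\Pi$, and $Q_s=as+\sum_{r\le s}(\Delta Z_r)^2$. By Skorokhod's representation, we may assume almost sure convergence.

For $w\ge0$, put $\tau_w=\inf\{s>0:s^2-Q_s>w\}$, and let $\tau=\tau_0$. These times are finite, since $\mathsf E\sqrt{Q_1}<\infty$ implies $Q_s/s^2\to0$. If $Q_s<s^2$ at a continuity point $s$, then eventually $s_N\le s$. Hence $\limsup s_N\le\tau$. By Fatou's lemma, all moments of $1/\tau$ are finite. Since $s^2-Q_s$ has no upward jumps, $Q$ and $Z$ are continuous at $\tau_w$, and $\tau_w^2-Q_{\tau_w}=w$.

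The process cannot touch the boundary before crossing it. For rational $\delta>0$, let $\tau^*=\inf\{s\ge\delta:Q_{s-}\le s^2\}$. If $\tau^*>\delta$, it is approached strictly from below by the first times after $\delta$ at which $Q_s-s^2<1/j$. Quasi-left-continuity shows that $Q$ does not jump at $\tau^*$, and this also holds if $\tau^*=\delta$. Hence $a\tau^*\le Q_{\tau^*}\le(\tau^*)^2$. By the strong Markov property and $\lim_{r\downarrow0}Q_r/r=a$, the right derivative of $s^2-Q_s$ at $\tau^*$ is $2\tau^*-a>0$. Thus $\tau\le\tau^*$.

It follows that $Q_s-s^2$ is bounded away from zero on compact subsets of $(0,\tau)$. Since $q_N\le s_N^2+z_N^2/N$ and $1/s_N$ is tight, $s_N\to\tau$ in probability. Hence $z_N/s_N\to Z_\tau/\tau$ in probability. Fatou's lemma, applied to the squared difference of two independent copies, gives $\liminf\mathsf V(\bar X_N)/b\ge\mathsf V(Z_\tau/\tau)$ along the subsequence.

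*The limiting variance exceeds one.* Let $\Pi_\delta$ be the restriction of $\Pi$ to $(\delta,\infty)$. Let $\Sigma_1$ and $\Sigma_2$ be the sum and the sum of squares of the jumps of $Z$ that exceed $\delta$ and occur before $\tau$. Put $T_\delta=(\sqrt a\,W_\tau+\Sigma_1)/\tau$. Then
$$Z_\tau/\tau=T_\delta-\int y\,\Pi_\delta(dy)+Z_\tau^\delta/\tau,$$
where $Z^\delta$ is the compensated sum of the remaining jumps. As $\delta\to0$, $\mathsf E(Z_s^\delta)^4\le o(1)(s+s^2)$. Doob's inequality on dyadic intervals gives $\sup_s|Z_s^\delta|/(1+s)\to0$ in $L^4$. Hence $Z^\delta_\tau/\tau\to0$ in $L^2$, and $\mathsf V(T_\delta)\to\mathsf V(Z_\tau/\tau)$.

By the Mecke formula [14, Theorem 4.4], the expected sum of a nonnegative functional over distinct Poisson points equals the integral, against the intensity, of its expectation with those points inserted. Inserting a jump $y$ before $\tau$ changes $\tau$ to $\tau_{y^2}$. A single jump inserted after $\tau$ is not counted. Two jumps $y,y'$ inserted at times $s,s'$ are both counted exactly when
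$$s<\tau,\ s'<\tau_{y^2}\qquad\text{or}\qquad s'<\tau,\ s<\tau_{y'^2},$$
up to a null set. The stopping time is then $\tau_{y^2+y'^2}$. Therefore
$$\begin{aligned}
\mathsf E\frac{\Sigma_1}\tau&=\int y\,\mathsf E\frac\tau{\tau_{y^2}}\,\Pi_\delta(dy),\\
\mathsf E\frac{\Sigma_1^2-\Sigma_2}{\tau^2}&=\iint yy'\,\mathsf E\frac{\tau(\tau_{y^2}+\tau_{y'^2}-\tau)}{\tau_{y^2+y'^2}^2}\,\Pi_\delta(dy)\Pi_\delta(dy').
\end{aligned}\tag{16}$$

Given $\tau$, let $(\tau_w')$ be a conditionally independent copy of $(\tau_w)$. Fix $w,v>0$. After $\tau_w$, the process $s^2-Q_s-w$ evolves as $2\tau_wr+r^2-Q_r'$, where $Q'$ is an independent copy of $Q$. Since $\tau_w\ge\tau$, the time $\tau_{w+v}-\tau_w$ is stochastically at most $\tau_v'-\tau$, conditionally on $(\tau,\tau_w)$. Hence
$$\mathsf E\frac{\tau(\tau_w-\tau/2)}{\tau_{w+v}^2}\ge\mathsf E\frac{\tau(\tau_w-\tau/2)}{(\tau_w+\tau_v'-\tau)^2}.$$
Add the same inequality with $w,v$ and the two copies interchanged. This gives
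$$\mathsf E\frac{\tau(\tau_w+\tau_v-\tau)}{\tau_{w+v}^2}\ge\mathsf E\frac\tau{\tau_w+\tau_v'-\tau}=\mathsf E\frac{\tau^2}{\tau_w\tau_v'}+\Delta(w,v),$$
where $\Delta(w,v)>0$ because $(\tau_w-\tau)(\tau_v'-\tau)>0$.

Insert this in (16). The first term on the right integrates to
$$\mathsf E\Big\{\int y\,\mathsf E(\tau/\tau_{y^2}\mid\tau)\,\Pi_\delta(dy)\Big\}^2\ge\{\mathsf E(\Sigma_1/\tau)\}^2.$$
Since $W$ is independent of the jumps,
$$\mathsf V(T_\delta)\ge\mathsf E\frac{a\tau+\Sigma_2}{\tau^2}+\iint yy'\Delta(y^2,y'^2)\,\Pi_\delta(dy)\Pi_\delta(dy').$$
As $\delta\downarrow0$, the first term increases to $\mathsf E(Q_\tau/\tau^2)=1$. The second increases to a strictly positive limit, because $\Pi\ne0$. Thus $\mathsf V(Z_\tau/\tau)>1$.

The two cases and Theorem 3.1 prove the theorem. □

### Proof of Theorem 3.3

(a) Here $\nu\sim\sigma^2/b$ and $\eta^2=O(1/\nu)$. By (2), (3) and dominated convergence, $\nu B^2\to\gamma^2$ and $\nu\Gamma\to5\gamma^2$. Equations (13) and (14) give the expansions with $\rho_b=5-\mathsf E\Theta$.

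By Anscombe's theorem, $z_N$ converges in law to a standard normal variable $Z$. Also $s_N\to1$, $q_N\to1$ and $w_N\to0$ in probability. From (12),
$$\Theta=(z_N^2-R_N)(2z_N^2-1)+o_{\mathbb P}(1).$$
Take any sequence along which $(z_N,R_N)\Rightarrow(Z,R)$. Then $0\le R\le2$, and tameness gives $\rho_b\to\mathsf E[R(2Z^2-1)]$. This limit differs from $1$ by at most
$$\mathsf E|2Z^2-1|=1+2\,\mathsf E\max(1-2Z^2,0)\le1+\frac4{3\sqrt\pi}<2.$$
Hence $\rho_b\in[-1,3]$ for small $b$.

In the nonarithmetic case, it remains to show that $R$ is independent of $Z$ and has mean $\rho$. We condition shortly before the crossing, as in the nonlinear renewal theory of Lai and Siegmund [13]. We have
$$R_k-R_{k-1}=\frac{2k-1}\nu-\Big(1-\frac1k\Big)\frac{(X_k-\bar X_{k-1})^2}{\ell(t)}.\tag{17}$$
Fix $L>4$ and $0<\epsilon<1$, and let $N'=\inf\{k\ge\nu/2:R_k\ge-L\}$. By the strong law, $R_k/\nu-(s_k^2-s_k)\to0$ almost surely, uniformly for $\nu/2\le k\le2\nu$. Thus $N'/\nu\to1$, and $z_{N'}$ is asymptotically standard normal. With probability tending to one, $N'\le N$ and, by (17), $y:=-R_{N'}\in[L-3,L]$.

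The random walk $T_j=\sum_{i\le j}(2-Y_{N'+i}^2/\sigma^2)$ has drift one and is independent of the first $N'$ claims. By (17), $R_{N'+j}-R_{N'}-T_j\to0$ in probability for each $j$. Let $j^*$ be the first $j$ with $T_j\ge y-\epsilon$, and let $R^*$ be the overshoot. The variables $j^*$ are tight. Outside an event of vanishing probability, $R^*\ge2\epsilon$ therefore implies
$$N=N'+j^*,\qquad |R_N-R^*|\le2\epsilon,\qquad |z_N-z_{N'}|\le\epsilon.$$
Given the first $N'$ claims, $R^*$ is an overshoot over a level of at least $L-4$. By the renewal theorem [9, Ch. XI], the overshoot law converges, as the level grows, to the law with density $\mathbb P(H>r)/\mathsf EH$ on $(0,\infty)$. Let $b\to0$, then $L\to\infty$, and then $\epsilon\to0$. It follows that $R$ has this density and is independent of $Z$. Its mean is $\rho$.

(b) Now $G(t)\to\infty$. For every $A>0$, the Cauchy–Schwarz inequality gives
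$$\ell(t)\le A^2+\{G(t)\,\mathsf E[|Y|;|Y|>A]\}^{1/2}.$$
Hence $\ell(t)^2=o(G(t))$, and $\eta^2/b=G(t)^2/\ell(t)^4\to\infty$. Since $1/\nu=O(b)$, the remainders $O(\nu^{-1}+\eta^3)$ in Theorem 3.1 are $o(\eta^2)$. As $Y\ge-\mu$,
$$\nu\,\mathsf E[|x|\min(x^2,1);x<0]\le\eta\mu^3/G(t)=o(\eta).\tag{18}$$
By (2) and (3), $\Gamma\ge-o(\eta^2)$ and $B\ge\{1/3-o(1)\}\eta$. Thus
$$\tfrac19-o(1)\le\frac{\mathsf{MSE}-b}{b\eta^2}\le6+o(1).$$

For the variance, note that $G(y)/y^{3/2}\to0$. Maximizing this function over $[A,\infty)$ produces arbitrarily large $t$ with $G(4t)\le8G(t)$. For the corresponding $b$,
$$\nu\,\mathsf E[|x|;|x|>4]\le\frac{\nu G(4t)}{16t^3}\le\frac\eta2.$$
By (3) and (18), $\nu\mathsf E[\phi(x);0\le x\le4]\ge\{1/6-o(1)\}\eta$. Since $\omega\ge1/9$ on $[0,4]^2$, we obtain $\Gamma\ge\{1/324-o(1)\}\eta^2$ along this sequence. As $\eta^2/b\to\infty$, the claim follows. □

### Proof of Theorem 3.4

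By Karamata's theorem, $X\in\mathrm{DAN}$, $\mathsf EX^3=+\infty$, and
$$\frac\eta{\nu\,\mathbb P(X>t)}=\frac{G(t)}{t^3\,\mathbb P(X>t)}\to\frac3{3-\alpha}+\frac1{\alpha-1}=\int_0^\infty g(y)\,\alpha y^{-\alpha-1}dy,$$
where $g(y)=y\min(y^2,1)$. By regular variation, the measures $g(y)\mathbb P(x\in dy)/\mathbb P(X>t)$ converge vaguely on $(0,\infty)$ to $g(y)\alpha y^{-\alpha-1}dy$. Their total masses converge by the last display and (18), so the convergence is weak.

By (2) and (3), the function $K(y,y')/\{g(y)g(y')\}$ is positive, bounded and continuous on $(0,\infty)^2$. Negative arguments contribute $o(\eta^2)$ to $\Gamma$, by (18). Therefore $\Gamma\sim C_\alpha\{\nu\mathbb P(X>t)\}^2$ with $0<C_\alpha<\infty$. The remainder in Theorem 3.1 is $o(\eta^2)$, as shown in the proof of Theorem 3.3(b). □
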